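\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathsf{D}}
\newcommand{\mk}{\leftrightarrow}

\begin{document}
\title{When Every Pair of Good Quantizers\\ Is a Berger-Tung Pair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is shown that the quantizers in Berger-Tung coding need not be independently randomized, provided that the finite-alphabet memoryless source and one of the two test channels satisfy a single-letter condition. Under this condition, any two quantizers which realize their test channels at the point-to-point rates $I(X;U)$ and $I(Y;V)$ asymptotically obey the long Markov chain, and their indices share $I(U;V)$ bits per letter. The quantizers may be identical, may share their dithers, and may even observe both sources. The condition is necessary if this is to hold for every second test channel. For sources with no common part, it says that the rows of the backward test channel are linearly independent. Without the condition, we determine all joint distributions that such a quantizer can form with an arbitrary separate encoder.
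\end{abstract}

\section{Introduction}
In the scheme of Berger and Tung \cite{berger,tung}, two correlated sources $X$ and $Y$ are quantized separately and the indices are binned. The analysis rests on two facts about independently drawn codebooks: the reconstructions $U$ and $V$ satisfy $U\mk X\mk Y\mk V$ (the Markov lemma), and binning saves $I(U;V)$ bits per letter. Dependent codebooks can behave differently. Using one code at both terminals is beneficial when the sources have a common part \cite{gacs_korner,wagner}, and using one short code is beneficial when they nearly have one \cite{shirani_finite}. In the other direction, Shirani and Pradhan \cite{shirani_single} bounded the agreement between two long binary encoders drawn from a class of single-letter random ensembles. Results valid for \emph{every} optimal source code have concentrated on a single quantizer. They describe its empirical distributions of fixed order \cite{kanlis,weissman} and its backward channel \cite{schieler}.

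Polar codes provide explicit optimal quantizers \cite{korada,honda}, and in \cite{sahebi}, Sahebi and Pradhan build a Berger-Tung scheme from nested polar codes. Both terminals use the same polar transform, and a uniform dither, independent of the other terminal, takes the place of the independent codebook. This raises a question. What happens if the terminals share the dither, or use none, or replace the polar codes with any other optimal quantizers? One might hope to gain by aligning the two codes. One might also fear a loss, since an output of the second quantizer is then far from being a generic word for the first code.

In this paper, we show that there is neither a gain nor a loss when one of the test channels satisfies a linear-algebraic condition which we call rigidity. The limiting joint distribution and index entropies are then those of independent random codebooks, whatever the quantizers are. Rigidity is also necessary for this conclusion to hold with every second test channel. To the best of our knowledge, neither the Markov chain nor the entropy formula was known for arbitrary optimal quantizers. For test channels which need not be rigid, we give a single-letter description of all joint distributions that can be formed with a separate encoder. For separate encoders, linearly independent backward rows and a source channel $p_{Y|X}$ whose rows have overlap $\epsilon>0$, we prove a finite-length version whose bound on the departure from the Markov chain has the optimal order in $\epsilon$. We also solve the two-description problem with no excess marginal rate when the side decoders want two sources with no common part and the optimal test channels are unique. All sources are memoryless and all source and reconstruction alphabets are finite.

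The proofs borrow two devices. One is conditioning on a sparse random set of coordinates \cite{montanari,raghavendra}. The other is the extrinsic information calculation behind the area theorem \cite{ashikhmin}, which was applied to good channel codes in \cite{peleg}.

The remaining sections are arranged as follows. Section \ref{section:prel} contains the definitions. In Section \ref{section:BT}, we state the main theorem and prove that rigidity is sufficient. In Section \ref{section:common}, we treat general test channels and prove that it is necessary. Section \ref{section:finite} gives the finite-length bounds and Section \ref{section:MD} deals with multiple descriptions. Section \ref{section:discussion} covers sums of reconstructions, more than two terminals, and the limits of the results.

\section{Preliminaries}\label{section:prel}

\subsubsection{Notation}
The pairs $Z_i=(X_i,Y_i)$, $i\in[1,N]$, are i.i.d.\ with distribution $p_{XY}$. For $B\subseteq[1,N]$, we write $X_B=(X_i)_{i\in B}$. The index $T$ is uniform on $[1,N]$ and independent of everything else. Given test channels $p_{U|X}$ and $p_{V|Y}$, the variables $(U,X,Y,V)$ have distribution $p_{U|X}p_{XY}p_{V|Y}$ unless stated otherwise. Logarithms are binary, $h$ is the binary entropy function, and $a*b=a(1-b)+b(1-a)$. A relative entropy $\KL(\cdot\|\cdot)$ between conditional distributions is averaged over the conditioning variables. A random set has \emph{density} $\theta$ if it contains each index independently with probability $\theta$. Random sets are independent of the sources and the quantizers. If $C$ has density $\theta$, then for any functions $\phi_i$,
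\begin{align}\label{eqn:avg}
\E\sum_{i\in C}\phi_i(C\setminus i)=\theta\sum_{i=1}^N\E\,\phi_i(C\setminus i).
\end{align}

\subsubsection{Quantizers}
Let $\Omega$ be common randomness independent of $Z_1^N$. It may contain dithers, frozen symbols or entire codebooks. Let $J_1$ and $J_2$ be discrete indices of finite entropy, jointly distributed with $(Z_1^N,\Omega)$ in an \emph{arbitrary} way, and put $M=(J_1,\Omega)$ and $L=(J_2,\Omega)$. The first quantizer consists of $M$ and a reconstruction $U_1^N\in\mathcal{U}^N$ which is a function of $M$. The second consists of $L$ and a function $V_1^N\in\mathcal{V}^N$ of $L$. The encoders are \emph{separate} if $M\mk(X_1^N,\Omega)\mk(Y_1^N,\Omega)\mk L$. Define
\begin{align*}
\sigma_1=H(M|\Omega)-NI(X_T;U_T),\qquad
\sigma_2=H(L|\Omega)-NI(Y_T;V_T),\qquad
\eta=I(L;X_1^N,M|Y_1^N,\Omega).
\end{align*}
Thus $\sigma_1$ and $\sigma_2$ measure excess rate, and $\eta=0$ for separate encoders.

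A sequence of first quantizers with $N\to\infty$ is \emph{good} for $p_{U|X}$ if the distribution of $(X_T,U_T)$ converges to $p_{XU}$ and $\frac1NH(M|\Omega)\to I(X;U)$. In that case $\sigma_1=o(N)$. Goodness of the second sequence for $p_{V|Y}$ is defined in the same way. These are point-to-point properties, and they place no restriction on how the two quantizers are related.

\begin{lemma}\label{lemma:basic}
We have $0\le NI(U_T;Y_T|X_T)\le\sigma_1$ and $0\le\eta\le\sigma_2$. Moreover, for every $B\subseteq[1,N]$,
\begin{align}
H(Z_1^N|M)&\ge NH(Z_T|U_T)-\sigma_1,\label{eqn:b1}\\
H(Y_B|M,Y_{B^c})&\ge\textstyle\sum_{i\in B}H(Y_i|U_i)-\sigma_1,\label{eqn:b2}\\
H(Y_B|L,Y_{B^c})&\ge\textstyle\sum_{i\in B}H(Y_i|V_i)-\sigma_2+\eta.\label{eqn:b3}
\end{align}
\end{lemma}
\begin{IEEEproof}
Since $H(M|\Omega)\ge I(Z_1^N;M)=NH(Z_T)-H(Z_1^N|M)$, we have
\begin{align*}
\sigma_1\ge NI(U_T;Y_T|X_T)+\big[NH(Y_T|U_T)-H(Y_1^N|M)\big]+\big[NH(X_T|Y_T,U_T)-H(X_1^N|Y_1^N,M)\big].
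\end{align*}
All three terms are nonnegative. This gives the first claim, \eqref{eqn:b1}, and $H(Y_1^N|M)\ge\sum_iH(Y_i|U_i)-\sigma_1$. Subtracting $H(Y_{B^c}|M)\le\sum_{i\notin B}H(Y_i|U_i)$ gives \eqref{eqn:b2}. For the second quantizer,
\begin{align*}
H(Y_1^N|L)=NH(Y_T|V_T)-\sigma_2+H(L|Y_1^N,\Omega)\ge\textstyle\sum_iH(Y_i|V_i)-\sigma_2+\eta.
\end{align*}
The same subtraction gives \eqref{eqn:b3}, and the case $B=\emptyset$ gives $\eta\le\sigma_2$.
\end{IEEEproof}

\subsubsection{Rigid Test Channels}
For a given $p_{XY}$, we call $p_{U|X}$ \emph{rigid} if, for every $a:\mathcal{U}\to\mathbb{R}$,
\begin{align*}
\E[a(U)|X]\text{ is a.s.\ a function of }Y\quad\Longrightarrow\quad a(U)\text{ is a.s.\ a function of }Y.
\end{align*}
The sources have \emph{no common part} if every function of $X$ which is a.s.\ a function of $Y$ is a.s.\ constant. This holds, for example, when $p_{XY}$ is strictly positive. For such sources, rigidity says that $\E[a(U)|X]$ is constant only if $a(U)$ is constant. Equivalently, the rows $p_{X|U}(\cdot|u)$ with $p_U(u)>0$ are linearly independent. A common part does not rule out rigidity. If $X$ is uniform on $\{1,2,3\}$ and $Y$ is the indicator of $\{X=3\}$, then every binary test channel with $p_{U|X}(\cdot|1)\ne p_{U|X}(\cdot|2)$ is rigid.

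\subsubsection{Common Layers}
A finite random variable $W$ is a \emph{common layer} of $U$ if
\begin{align*}
W\mk U\mk X\mk Y\qquad\text{and}\qquad W\mk Y\mk X.
\end{align*}
It is a coarse version of $U$ which either terminal could produce. Chains of this form appear in the lossy G\'acs-K\"orner common information of \cite{viswanatha}.

\begin{lemma}\label{lemma:layer}
If $p_{U|X}$ is rigid, then every common layer satisfies $W\mk Y\mk UX$. If it is not rigid, then some common layer satisfies $I(U;W|Y)>0$.
\end{lemma}
\begin{IEEEproof}
For a common layer and a value $w$, we can write $P(W=w|U,X,Y)=a(U)$. Then $\E[a(U)|X]=P(W=w|X,Y)=P(W=w|Y)$. Under rigidity, $a(U)$ is therefore a function of $Y$, which is the first claim. Now let $a$ violate rigidity. After an affine change we may assume $0<a<1$. Define a binary $W$ by $P(W=1|U,X,Y)=a(U)$. Then $P(W=1|X,Y)=\E[a(U)|X]$ is a function of $Y$, so $W$ is a common layer. On the other hand, $P(W=1|U,Y)=a(U)$ is not a function of $Y$.
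\end{IEEEproof}

\section{Distributed Source Coding: Arbitrary Good Quantizers}\label{section:BT}
Two terminals quantize $X_1^N$ and $Y_1^N$, and a central decoder is to recover both indices. We would like to predict the performance of this system knowing only the point-to-point performance of each quantizer. The main result says when this is possible.

\begin{theorem}\label{theorem:main}
For a source $p_{XY}$ and a test channel $p_{U|X}$ on finite alphabets, the following are equivalent.
\begin{itemize}
\item[(a)] $p_{U|X}$ is rigid.
\item[(b)] For every finite $\mathcal{V}$, if the first sequence of quantizers is good for $p_{U|X}$ and $\eta=o(N)$, then every limit point of the distribution of $(U_T,X_T,Y_T,V_T)$ satisfies $U\mk X\mk Y\mk V$.
\item[(c)] For every finite test channel $p_{V|Y}$, if the two sequences are good for $p_{U|X}$ and $p_{V|Y}$, then the distribution of $(U_T,X_T,Y_T,V_T)$ converges to $p_{U|X}p_{XY}p_{V|Y}$ and
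\begin{align*}
\frac1NI(M;L|\Omega)\to I(U;V).
\end{align*}
\end{itemize}
If (a) fails, then (b) and (c) fail already for separate encoders.
\end{theorem}

Statement (b) allows a second encoder of any rate and any design. Statement (c) does not assume that the encoders are separate. It implies
\begin{align}\label{eqn:BT}
\frac{H(M|L)}{N}\to I(X;U)-I(U;V),\quad
\frac{H(L|M)}{N}\to I(Y;V)-I(U;V),\quad
\frac{H(M,L|\Omega)}{N}\to I(XY;UV).
\end{align}
Hence, when the indices of many independent blocks are Slepian-Wolf coded \cite{slepian} for a decoder which knows $\Omega$, the admissible rates converge to exactly the Berger-Tung region of the two test channels.

The proof uses three lemmas. The first extracts an approximate common layer from any pair of quantizers. Write $A_i=(U_i,X_i)$.

\begin{lemma}\label{lemma:pin}
Let $k\ge4$ be an integer and let $\zeta=\frac1k\log|\mathcal{Y}|+\frac{k\eta}{N}$. There exist a random variable $W_N$, which determines $T$ and $\Omega$, and a partition $B_1,\ldots,B_k$ of $[1,N]$ (empty parts allowed) such that
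\begin{align}
I(Z_T;W_N|U_T)&\le k^2\sigma_1/N,\label{eqn:p1}\\
I(X_T;W_N|Y_T)&\le(4/k)\log|\mathcal{U}|,\label{eqn:p2}\\
I(A_T;Y_1^N,L|Y_T,W_N)&\le\zeta,\label{eqn:p3}\\
\frac1N\sum_{j=1}^kH(U_{B_j}|Y_1^N,\Omega)&\ge H(U_T|Y_T,W_N)-\zeta.\label{eqn:p4}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $\theta=1/k^2$, and let $\gamma\in[1/k,2/k]$ be chosen below. Independently for each index, place it in a set $B$ with probability $\gamma$, in a set $C$ with probability $\theta$, and in neither set otherwise. Define
\begin{align*}
W_N=\big(T,\ \Omega,\ B\setminus T,\ C\setminus T,\ Y_{C^c\setminus T},\ A_{B\setminus T}\big).
\end{align*}
So $W_N$ hides a very small part of $Y_1^N$ and reveals a small part of $A_1^N$. Below, entropies are computed for fixed sets and $\E$ averages over the sets.

For fixed sets and $T=i$, the pair $(U_T,W_N)$ is a function of $(M,Z_{C^c\setminus i})$. By \eqref{eqn:avg} and then \eqref{eqn:b1},
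\begin{align*}
\theta NH(Z_T|U_T,W_N)&\ge\E\sum_{i\in C}H(Z_i|M,Z_{C^c})\ge H(Z_1^N|M)-\E\,H(Z_{C^c}|M)\\
&\ge NH(Z_T|U_T)-\sigma_1-(1-\theta)NH(Z_T|U_T).
\end{align*}
This is \eqref{eqn:p1}. Applying \eqref{eqn:avg} to $B^c$, we get
\begin{align*}
(1-\gamma)NH(X_T|Y_T,W_N)&\ge\E\sum_{i\notin B}H(X_i|Y_1^N,\Omega,A_B)\ge\E\,H(X_{B^c}|Y_1^N,\Omega,X_B,U_B)\\
&\ge(1-\gamma)NH(X|Y)-\gamma N\log|\mathcal{U}|.
\end{align*}
Since $\gamma/(1-\gamma)\le4/k$, this gives \eqref{eqn:p2}.

To choose $\gamma$, keep $\theta$ fixed and consider the polynomial
\begin{align*}
G(\gamma)=\E\,I(A_B;Y_C,L|Y_{C^c},\Omega).
\end{align*}
The information inside is at most $H(Y_C)+I(A_B;L|Y_1^N,\Omega)$, so $0\le G(\gamma)\le\theta N\log|\mathcal{Y}|+\eta=N\zeta/k$. The derivative $G'(\gamma)$ is the sum over $i$ of the expected change when $i$ is moved from neither set into $B$. By the chain rule, that change is $I(A_i;Y_C,L|A_{B\setminus i},Y_{C^c},\Omega)$ with $i\notin C$. Therefore
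\begin{align*}
G'(\gamma)=NI(A_T;Y_1^N,L|Y_T,W_N).
\end{align*}
By the mean value theorem, some $\gamma\in[1/k,2/k]$ has $G'(\gamma)\le N\zeta$. This is \eqref{eqn:p3}.

Finally, assign the indices independently and uniformly to $B_1,\ldots,B_k$. Each part has density $1/k\le\gamma$. The chain rule, \eqref{eqn:avg}, and the fact that conditioning reduces entropy give
\begin{align*}
\E\sum_jH(U_{B_j}|Y_1^N,\Omega)\ge\sum_i\E\,H(U_i|Y_1^N,\Omega,A_{B_1\setminus i})\ge\sum_i\E\,H(U_i|Y_1^N,\Omega,A_{B\setminus i})=NH(U_T|Y_1^N,W_N).
\end{align*}
By \eqref{eqn:p3}, $H(U_T|Y_1^N,W_N)\ge H(U_T|Y_T,W_N)-\zeta$. Some partition attains at least the average, which proves \eqref{eqn:p4}.
\end{IEEEproof}

\begin{lemma}\label{lemma:limit}
Let the first sequence be good for $p_{U|X}$, let $\eta=o(N)$, and let $k\to\infty$ so slowly that $k^2(\sigma_1+\eta)=o(N)$. Then every subsequence has a further subsequence along which the distribution of $(U_T,X_T,Y_T,V_T)$ converges to some $q$ with the following properties. Its $(U,X,Y)$ marginal is $p_{U|X}p_{XY}$, it can be extended by a common layer $W$ of $U$ with $UX\mk YW\mk V$, and $H(U_T|Y_T,W_N)\to H(U|Y,W)$.
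\end{lemma}
\begin{IEEEproof}
The conditional distribution of $(U_T,X_T,Y_T,V_T)$ given $W_N$ is a random point of a fixed compact simplex. Pass to a subsequence along which its law converges weakly to a measure $\mu$. The unconditional distribution of the four variables, and the entropy of each subset of them given $W_N$, are integrals of finitely many continuous functions on the simplex. By Carath\'eodory's theorem, some finitely supported measure gives these functions the same integrals as $\mu$. Let $W$ label its atoms. This defines $(U,X,Y,V,W)$, and all the quantities just listed converge to their values for this tuple.

Goodness and Lemma \ref{lemma:basic} show that $(U,X,Y)$ has distribution $p_{U|X}p_{XY}$. By \eqref{eqn:p1} and \eqref{eqn:p2}, $I(XY;W|U)=I(X;W|Y)=0$, so $W$ is a common layer. Since $V_T$ is a function of $(L,W_N)$, \eqref{eqn:p3} gives $I(UX;V|Y,W)=0$.
\end{IEEEproof}

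The last lemma replaces the usual packing argument. It involves no counting of codewords, which is why the codebooks may depend on each other.

\begin{lemma}\label{lemma:pack}
For any two quantizers and any partition $B_1,\ldots,B_k$ of $[1,N]$,
\begin{align*}
I(M;L|\Omega)\ge\sum_{i=1}^N\big[I(U_i;Y_i)-H(U_i|V_i)\big]+\sum_{j=1}^kH(U_{B_j}|Y_1^N,\Omega)-k(\sigma_1+\sigma_2).
\end{align*}
\end{lemma}
\begin{IEEEproof}
Since $L$ contains $\Omega$ and the $Y_i$ are independent,
\begin{align}\label{eqn:k1}
I(M;L|\Omega)\ge I(M;Y_1^N|\Omega)-I(M;Y_1^N|L)\ge\sum_iI(U_i;Y_i)-I(M;Y_1^N|L).
\end{align}
We have $H(Y_1^N|L)\le\sum_iH(Y_i|V_i)$ and $H(Y_1^N|M,L)\ge\sum_jH(Y_{B_j}|M,L,Y_{B_j^c})$. Together with \eqref{eqn:b3}, these give
\begin{align}\label{eqn:k2}
I(M;Y_1^N|L)\le\sum_jI(M;Y_{B_j}|L,Y_{B_j^c})+k(\sigma_2-\eta).
\end{align}
Fix one part $B$. As $U_B$ is a function of $M$, its term equals $I(U_B;Y_B|L,Y_{B^c})+I(M;Y_B|U_B,L,Y_{B^c})$. The first summand satisfies
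\begin{align*}
I(U_B;Y_B|L,Y_{B^c})\le\sum_{i\in B}H(U_i|V_i)-H(U_B|Y_1^N,\Omega)+I(U_B;L|Y_1^N,\Omega).
\end{align*}
In the second, we move $L$ out of the conditioning and use \eqref{eqn:b2}:
\begin{align*}
I(M;Y_B|U_B,L,Y_{B^c})&\le I(M;Y_B,L|U_B,Y_{B^c},\Omega)\\
&=I(M;Y_B|U_B,Y_{B^c},\Omega)+I(M;L|U_B,Y_1^N,\Omega)\le\sigma_1+I(M;L|U_B,Y_1^N,\Omega).
\end{align*}
The last terms of these two bounds add up to $I(M;L|Y_1^N,\Omega)\le\eta$. Hence
\begin{align*}
I(M;Y_B|L,Y_{B^c})\le\sum_{i\in B}H(U_i|V_i)-H(U_B|Y_1^N,\Omega)+\sigma_1+\eta.
\end{align*}
Substituting this in \eqref{eqn:k2}, and the result in \eqref{eqn:k1}, proves the lemma.
\end{IEEEproof}

\subsection{Proof that rigidity is sufficient}
Assume (a) and the hypotheses of (b). For any limit given by Lemma \ref{lemma:limit}, Lemma \ref{lemma:layer} gives $I(UX;W|Y)=0$. Since also $I(UX;V|Y,W)=0$, we obtain $I(UX;V|Y)=0$. Together with $U\mk X\mk Y$, this proves (b). Every such limit also has $H(U|Y,W)=H(U|Y)$, so
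\begin{align}\label{eqn:HW}
H(U_T|Y_T,W_N)\to H(U|Y)
\end{align}
along the whole sequence.

Now let both sequences be good. Then $\eta\le\sigma_2=o(N)$, so (b) applies. The $(Y,V)$ marginal of every limit point is $p_{YV}$, and therefore the distribution converges to $p_{U|X}p_{XY}p_{V|Y}$. Let $k\to\infty$ with $k^2(\sigma_1+\sigma_2)=o(N)$, so that $\zeta\to0$, and apply Lemma \ref{lemma:pack} to the partition from Lemma \ref{lemma:pin}. We have $\sum_iI(U_i;Y_i)\ge NI(U_T;Y_T)$ and $\sum_iH(U_i|V_i)\le NH(U_T|V_T)$. By \eqref{eqn:p4} and \eqref{eqn:HW},
\begin{align*}
\liminf\frac1NI(M;L|\Omega)\ge I(U;Y)-H(U|V)+H(U|Y)=I(U;V).
\end{align*}
In the other direction, $H(M,L|\Omega)\ge I(Z_1^N;M,L)\ge NI(Z_T;U_TV_T)$, so
\begin{align*}
\limsup\frac1NI(M;L|\Omega)\le I(X;U)+I(Y;V)-I(XY;UV)=I(U;V).
\end{align*}
This proves (c). The necessity of (a) is proved in the next section.

\section{Distributed Source Coding: General Test Channels}\label{section:common}
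We now drop rigidity and ask how much correlation with a good quantizer a second terminal can create. One method, used in \cite{zhang_berger87,wagner}, is to let both terminals compute the same first-stage codeword. The next theorem shows that this method already produces every possible joint distribution.

\begin{theorem}\label{theorem:general}
Fix finite $p_{XY}$, $p_{U|X}$ and $\mathcal{V}$. For a distribution $q$ of $(U,X,Y,V)$, the following are equivalent.
\begin{itemize}
\item[(i)] $q$ is the limit of the distribution of $(U_T,X_T,Y_T,V_T)$ for some sequence of separate encoders, the first of which is good for $p_{U|X}$.
\item[(ii)] The $(U,X,Y)$ marginal of $q$ is $p_{U|X}p_{XY}$, and $q$ can be extended by a common layer $W$ of $U$ with $UX\mk YW\mk V$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Lemma \ref{lemma:limit} shows that (i) implies (ii). For the converse we use the strong functional representation lemma \cite{li_elgamal}: for finite random variables $(F,F')$, there is a seed $\Omega'$ independent of $F$ such that $F'$ is a function of $(F,\Omega')$ and $H(F'|\Omega')\le I(F;F')+\log(I(F;F')+1)+4$.

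Assume (ii). The chains defining a common layer give $p_{W|X}(\cdot|X)=p_{W|XY}(\cdot|X,Y)=p_{W|Y}(\cdot|Y)$ a.s. Call this random vector $K$. It is a function of $X$ and also of $Y$, we have $I(K;W)=I(X;W)=I(Y;W)$, and the joint distribution factors as $p_{XY}\,p_{W|K}\,p_{U|XW}\,p_{V|YW}$.

Take $N$ i.i.d.\ copies. Apply the representation lemma to $(K_1^N,W_1^N)$ and, for each $w_1^N$, to the conditional distribution of $(X_1^N,U_1^N)$ given $W_1^N=w_1^N$. Let $\Omega$ consist of all these seeds, drawn independently of each other and of the sources. Both terminals compute $W_1^N$ from $K_1^N$. The first then computes $U_1^N$ and sets $J_1=(W_1^N,U_1^N)$. The second draws $V_1^N$ letter by letter from $p_{V|YW}$ and sets $J_2=V_1^N$. The encoders are separate, each $(U_i,X_i,Y_i,V_i)$ has distribution $q$, and
\begin{align*}
H(M|\Omega)\le NI(X;W)+NI(X;U|W)+O(\log N)=NI(X;U)+O(\log N),
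\end{align*}
where the equality uses $W\mk U\mk X$. Since $\sigma_1\ge0$, the first sequence is good.
\end{IEEEproof}

\subsection{Proof that rigidity is necessary}
Suppose that $p_{U|X}$ is not rigid. By Lemma \ref{lemma:layer}, some common layer has $I(U;W|Y)>0$. Use the construction above with $V=W$. Then $H(L|\Omega)\le NI(Y;W)+O(\log N)$, so the second sequence is good for $p_{W|Y}$. Both sequences are good and the encoders are separate, but $I(U;V|Y)>0$ in the limit. Thus (b) and (c) fail, and the proof of Theorem \ref{theorem:main} is complete.

\section{Distributed Source Coding: Finite Block Lengths}\label{section:finite}
Short codes can keep two outputs correlated at the price of excess rate \cite{shirani_finite}. In this section we bound this trade-off for all codes. Assume that $p_U$ and $p_V$ are strictly positive, that the rows of $p_{X|U}$ are linearly independent, and that
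\begin{align*}
\epsilon=\sum_y\min_xp_{Y|X}(y|x)>0.
\end{align*}
Let $\imath(x;u)=\log\frac{p_{XU}(x,u)}{p_X(x)p_U(u)}$, and define the other information densities of $p_{U|X}p_{XY}p_{V|Y}$ similarly. The excess rates relative to this distribution are
\begin{align*}
\Delta_1&=H(M|\Omega)-\textstyle\sum_i\E\,\imath(X_i;U_i),\qquad
\Delta_2=H(L|\Omega)-\sum_i\E\,\imath(Y_i;V_i),\\
\Delta_{12}&=H(M,L|\Omega)-\textstyle\sum_i\E\,\imath(Z_i;U_iV_i).
\end{align*}
Since $I(X_T;U_T)-\E\,\imath(X_T;U_T)=\KL(P_{X_T|U_T}\|p_{X|U})$, we have $\sigma_1\le\Delta_1$. In the same way, $\sigma_2\le\Delta_2$ and $\Delta_{12}\ge0$. Let $\kappa\ge1$ be a constant such that, for every distribution $q$ on $\mathcal{U}\times\mathcal{X}$,
\begin{align}\label{eqn:kappa}
\KL(q_{UX}\|p_{UX})\le\kappa\big[\KL(q_X\|p_X)+\KL(q_{X|U}\|p_{X|U})\big].
\end{align}
Lemma \ref{lemma:kappa} below shows that there is such a constant, depending only on $p_{XU}$.

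\begin{theorem}\label{theorem:finite}
Under these assumptions, for every $N$ and all separate encoders,
\begin{align}
\sum_{i=1}^N\KL\big(P_{U_iX_i|Y_1^N\Omega}\,\big\|\,p_{UX|Y}(\cdot|Y_i)\big)&\le\frac{2\kappa}{\epsilon}\,\Delta_1,\label{eqn:f1}\\
\Delta_{12}&\le3\Big\lceil\frac{2\kappa}{\epsilon}\Big\rceil(\Delta_1+\Delta_2).\label{eqn:f2}
\end{align}
There is a fixed $p_{XU}$ for which the order $1/\epsilon$ in \eqref{eqn:f1} cannot be improved.
\end{theorem}

\begin{lemma}\label{lemma:kappa}
A finite $\kappa$ satisfying \eqref{eqn:kappa} exists. If $X$ is a uniform bit and $p_{U|X}$ is a binary symmetric channel (BSC) with crossover probability $D<\frac12$, one can take $\kappa=4/(1-2D)^2$.
\end{lemma}
\begin{IEEEproof}
Let $\tilde q$ be the output of $p_{X|U}$ with input $q_U$. The linear map $q_U\mapsto\tilde q$ is injective and $p_U$ is positive, so $\KL(q_U\|p_U)\le c\|\tilde q-p_X\|_1^2$ for some $c$. The triangle inequality, Pinsker's inequality and data processing give
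\begin{align*}
\|\tilde q-p_X\|_1^2\le2\|q_X-p_X\|_1^2+2\|q_X-\tilde q\|_1^2\le4\ln2\,\big[\KL(q_X\|p_X)+\KL(q_{X|U}\|p_{X|U})\big].
\end{align*}
By the chain rule, $\kappa=1+4c\ln2$ works. In the binary case, $h(t)\ge4t(1-t)$ gives $\KL(q_U\|p_U)\le\|q_U-p_U\|_1^2$. We can therefore take $c=(1-2D)^{-2}$, and $1+4c\ln2\le4c$.
\end{IEEEproof}

\subsection{Proof of the bounds}
Let $k=\lceil2\kappa/\epsilon\rceil$ and assume $\Delta_1<\infty$. Independently for each index, place it in $S$ with probability $s$, in $B$ with probability $\gamma$, and in $C$ with the remaining probability $\theta=1-s-\gamma$. Define
\begin{align*}
F(s,\gamma)=\E\,\KL\big(P_{X_SA_B|\Omega}\,\big\|\,p_X^{S}\times p_{UX}^{B}\big),\qquad
O_i=(\Omega,S\setminus i,B\setminus i,X_{S\setminus i},A_{B\setminus i}).
\end{align*}
The source is i.i.d., so $F(s,0)=0$. Differentiating as in Lemma \ref{lemma:pin} and using the chain rule,
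\begin{align*}
\partial_sF=\sum_i\KL(P_{X_i|O_i}\|p_X),\qquad\partial_\gamma F=\sum_i\KL(P_{A_i|O_i}\|p_{UX}).
\end{align*}
By \eqref{eqn:kappa}, $\partial_\gamma F-\kappa\,\partial_sF\le\kappa\beta$, where $\beta=\sum_i\KL(P_{X_i|U_iO_i}\|p_{X|U}(\cdot|U_i))$. Relative entropy increases under additional conditioning, and it is superadditive when the reference is a product. Hence, by \eqref{eqn:avg} and the chain rule,
\begin{align*}
\theta\beta\le\E\sum_{i\in C}\KL\big(P_{X_i|MX_{C^c}}\big\|p_{X|U}(\cdot|U_i)\big)
\le\KL\Big(P_{X_1^N|M}\Big\|\prod_ip_{X|U}(\cdot|U_i)\Big)
=I(X_1^N;M)-\sum_i\E\,\imath(X_i;U_i)\le\Delta_1.
\end{align*}
Follow the segment $s=1-\epsilon/2-\kappa\gamma$, $0\le\gamma\le1/k$. On it, $s\ge1-\epsilon$ and $\theta\ge\epsilon/2$. The derivative of $F$ along the segment is thus at most $2\kappa\Delta_1/\epsilon$, and at the endpoint $\gamma=1/k$ we get $F\le2\kappa\Delta_1/(\epsilon k)$.

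At this endpoint, given $B$, each other index lies in $S$ independently with probability $s'=s/(1-\gamma)\ge1-\epsilon$. By the definition of $\epsilon$, we can write $p_{Y|X}(y|x)=s'p'(y|x)+(1-s')r(y)$ for a channel $p'$ and a distribution $r$. Generate $Y_i$ from $X_i$ through $p_{Y|X}$ for $i\in B$, through $p'$ for $i\in S$, and from $r$ for $i\in C$. Then discard $S$ and $X_S$. Because the encoders are separate, this produces the true distribution of $(A_B,Y_1^N,\Omega)$. Applied to the reference distribution, it produces $p_{UXY}^B\times p_Y^{B^c}$. Data processing gives $\E\,g(B)\le F$, where
\begin{align*}
g(B)=\KL\Big(P_{A_B|Y_1^N\Omega}\Big\|\prod_{i\in B}p_{UX|Y}(\cdot|Y_i)\Big).
\end{align*}
Averaging over a uniformly random assignment of the indices to $k$ parts, we find a partition with
\begin{align}\label{eqn:g}
\sum_{j=1}^kg(B_j)\le\frac{2\kappa}{\epsilon}\Delta_1\le k\Delta_1.
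\end{align}
Since $g(B)\ge\sum_{i\in B}g(\{i\})$, this proves \eqref{eqn:f1}.

For \eqref{eqn:f2}, assume also $\Delta_2<\infty$, so that all the information densities below are a.s.\ finite. We have
\begin{gather*}
I(U_i;Y_i)\ge\E\,\imath(U_i;Y_i),\qquad H(U_i|V_i)\le-\E\log p_{U|V}(U_i|V_i),\\
H(U_B|Y_1^N,\Omega)\ge-\sum_{i\in B}\E\log p_{U|Y}(U_i|Y_i)-g(B).
\end{gather*}
With these, Lemma \ref{lemma:pack} and \eqref{eqn:g} give $I(M;L|\Omega)\ge\sum_i\E\,\imath(U_i;V_i)-2k\Delta_1-k\Delta_2$. Since $\imath(xy;uv)=\imath(x;u)+\imath(y;v)-\imath(u;v)$,
\begin{align*}
\Delta_{12}=\Delta_1+\Delta_2+\sum_i\E\,\imath(U_i;V_i)-I(M;L|\Omega)\le3k(\Delta_1+\Delta_2).
\end{align*}

It remains to show that the order $1/\epsilon$ is needed. Let $X$ be uniform on three letters and let $U$ be uniform on the two letters different from $X$. The backward rows are linearly independent. Let $Y=X$ with probability $1-\epsilon$, and let $Y$ be an independent uniform letter otherwise. For $\epsilon\le\frac1{10}$, take $N=\lfloor1/(10\epsilon)\rfloor$. Let $\Omega$ be an infinite list of independent uniform words, and let $J_1$ point to the first word which differs from $X_1^N$ in every position. This index is geometric with parameter $(2/3)^N$. Hence $H(J_1)\le N\log\frac32+\log e$ and $\Delta_1\le\log e$.

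Apply the same rule to $Y_1^N$ to obtain $V_1^N$. Then $P(U_i=V_i)\ge P(X_1^N=Y_1^N)\ge0.9$. Under the reference distribution in \eqref{eqn:f1}, this event has probability at most $\frac12$, because $p_{U|Y}\le\frac12$. The left side of \eqref{eqn:f1} is therefore at least $N(1-h(0.1))\ge\frac12\lfloor1/(10\epsilon)\rfloor$. This completes the proof of Theorem \ref{theorem:finite}.

\subsection{The binary case}
Let $X$ be a uniform bit, let $p_{Y|X}$ be a BSC with crossover probability $\rho\in(0,\frac12]$, and let $0<D<\frac12$. Here $\epsilon=2\rho$. A quantizer of $X_1^N$ with rate at most $1-h(D)+\delta$ and expected Hamming distortion at most $D$ has $\Delta_1\le N\delta$. By \eqref{eqn:f1}, Lemma \ref{lemma:kappa} and Pinsker's inequality, every estimate $\hat U_1^N$ computed from $(Y_1^N,\Omega)$ satisfies
\begin{align*}
\frac1N\sum_iP(\hat U_i\ne U_i)\ge D*\rho-\frac{\sqrt{2\delta/\rho}}{1-2D}.
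\end{align*}
The error probability $D*\rho$ is attained by $\hat U_i=Y_i$. So, for fixed $D$, a constant improvement on this trivial guess requires an excess rate of order at least $\rho$, at every block length.

\section{Multiple Description Coding: No Excess Marginal Rate}\label{section:MD}
Let a single encoder observe both $X_1^N$ and $Y_1^N$ and produce two descriptions. The first side decoder reconstructs $X$ under a distortion measure $d_1(x,u)$, the second reconstructs $Y$ under $d_2(y,v)$, and the central decoder uses both descriptions under $d_0(x,y,\hat z)$. All three measures are real-valued. There is \emph{no excess marginal rate} \cite{zhang_berger95} if the rates converge to the rate-distortion functions $R_X(D_1)$ and $R_Y(D_2)$, while the side distortions are asymptotically at most $D_1$ and $D_2$. With two separate encoders, this is a case of robust distributed source coding \cite{chen_berger}.

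\begin{theorem}\label{theorem:MD}
Let all alphabets be finite and let $X$ and $Y$ have no common part. Suppose that, for some $\lambda_1,\lambda_2\ge0$, the channel $p_{U|X}$ is the unique minimizer of $I(X;U)+\lambda_1\E\,d_1$ and $p_{V|Y}$ is the unique minimizer of $I(Y;V)+\lambda_2\E\,d_2$. Let $D_1$ and $D_2$ be their distortions. Then every sequence of codes with no excess marginal rate satisfies \eqref{eqn:BT}, and the distortion of its best central decoder converges to
\begin{align*}
D_0=\min_g\E\,d_0\big(X,Y,g(U,V)\big).
\end{align*}
In particular, $D_0$ is the optimal central distortion both for a joint encoder and for separate encoders.
\end{theorem}
\begin{IEEEproof}
The hypothesis gives $R_X(D_1)=I(X;U)$. Since $\sigma_1\ge0$, every limit point of the distribution of $(X_T,U_T)$ has mutual information at most $R_X(D_1)$, and its distortion is at most $D_1$. By uniqueness it equals $p_{XU}$. So the first sequence is good, and likewise the second.

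Next we verify rigidity. If $\E[a(U)|X]=0$, then for small $|t|$ the distribution $p_{XU}(x,u)(1+ta(u))$ has the same $X$ marginal and the same backward channel as $p_{XU}$. The objective is then affine in $t$ and has a minimum at $t=0$, so it is constant. Uniqueness forces $a(U)=0$ a.s. Thus the backward rows are linearly independent, and Theorem \ref{theorem:main} gives \eqref{eqn:BT}. Consequently,
\begin{align*}
NI(Z_T;M,L,T|U_T,V_T)\le NH(Z_T|U_T,V_T)-H(Z_1^N|M,L)\le H(M,L|\Omega)-NI(Z_T;U_TV_T)=o(N).
\end{align*}
For any central reconstruction $\hat Z_1^N$, every limit point of the distribution of $(Z_T,U_T,V_T,\hat Z_T)$ therefore satisfies $XY\mk UV\mk\hat Z$, and so it has distortion at least $D_0$. The decoder $\hat Z_i=g(U_i,V_i)$ with a minimizing $g$ attains $D_0$ in the limit. Codes with separate encoders and no excess marginal rate exist by the rate-distortion theorem.
\end{IEEEproof}

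As an example, take the binary source of Section \ref{section:finite} with Hamming distortions $D_1=D_2=D\in(0,\frac12)$, and let the central decoder estimate $X$. The unique optimal test channels are BSCs, and the best estimate of $X$ from $(U,V)$ is $U$. Hence $D_0=D$ for every $\rho\in(0,\frac12]$. However the two descriptions are designed, the second does not lower the distortion.

At $\rho=0$ this is false, as the scheme of Zhang and Berger \cite{zhang_berger87} shows. Let $W$ be the output of a BSC with input $U$ and crossover probability in $(0,\frac12)$. Use the construction of Section \ref{section:common} with one first stage and two independent second stages, producing $U$ and $V$. The central posterior of $X$ is proportional to $p(u|x)p(v|x)/p(w|x)$. On the event $U=W\ne V$ it strictly favors $V$, so the central distortion is less than $D$. The optimal central distortion is therefore discontinuous at $\rho=0$.

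\section{Further Problems and Discussion}\label{section:discussion}
We begin with the sum of the reconstructions, which is the second problem considered in \cite{sahebi}. Take the binary source with $\rho\in(0,\frac12]$ and $0<D<\frac12$. Let both terminals use the same map $f$ from $\mathbb{F}_2^N$ to a linear code $\mathcal{C}$, with $f(x+c)=f(x)+c$ for $c\in\mathcal{C}$. Suppose that the rate tends to $1-h(D)$ and the distortion tends to $D$. The word $U_1^N=f(X_1^N)$ is independent of the pair $(X_1^N+U_1^N,X_1^N+Y_1^N)$, and hence of $U_1^N+V_1^N=f(Y_1^N+U_1^N)$. By Theorem \ref{theorem:MD},
\begin{align*}
\frac1NH(U_1^N+V_1^N)=\frac1NH(V_1^N|U_1^N)\to h(D*\rho*D)-h(D).
\end{align*}
The limit is the rate $H(U+V)-H(U|X)$ appearing in \cite{sahebi}. Every such linear quantizer gives the sum exactly this entropy, whatever the weight distribution of $\mathcal{C}$.

Next, consider $m$ sources $X^{(1)},\ldots,X^{(m)}$. Theorem \ref{theorem:main}(c) says that the two quantizers together form a good quantizer of $(X,Y)$ for the test channel $p_{U|X}p_{V|Y}$, so it can be applied repeatedly. Suppose that, for each $j\ge2$, the test channel of $X^{(j)}$ is rigid with $Y=(X^{(1)},\ldots,X^{(j-1)})$. Induction on $j$ then shows that any $m$ good quantizers are jointly good for the product test channel.

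Finally, we return to polar codes. Under the hypotheses of Theorem \ref{theorem:MD}, polar quantizers which attain the two rate-distortion functions give the Berger-Tung distribution and the entropies \eqref{eqn:BT}, no matter how their dithers, frozen symbols and rounding decisions are coupled. This is a statement about the quantization stage. The binning it justifies is Slepian-Wolf coding across blocks, and we do not prove that the inner polar code of \cite{sahebi} remains decodable by successive cancellation when the dither is shared. We also leave open the possible values of $\frac1NI(M;L|\Omega)$ when neither test channel is rigid, and the extension to continuous alphabets.

\begin{thebibliography}{99}
\bibitem{berger} T. Berger, ``Multiterminal source coding,'' in \emph{The Information Theory Approach to Communications}, G. Longo, Ed. Springer, 1978.
\bibitem{tung} S.-Y. Tung, ``Multiterminal source coding,'' Ph.D. dissertation, Cornell University, 1978.
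\bibitem{gacs_korner} P. G\'acs and J. K\"orner, ``Common information is far less than mutual information,'' \emph{Probl. Control Inf. Theory}, vol. 2, 1973.
\bibitem{wagner} A. B. Wagner, B. G. Kelly, and Y. Altu\u{g}, ``Distributed rate-distortion with common components,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{shirani_finite} F. Shirani and S. S. Pradhan, ``Finite block-length gains in distributed source coding,'' in \emph{Proc. IEEE ISIT}, 2014.
\bibitem{shirani_single} F. Shirani and S. S. Pradhan, ``On the sub-optimality of single-letter coding in multi-terminal communications,'' arXiv:1702.01376, 2017.
\bibitem{kanlis} A. Kanlis, S. Khudanpur, and P. Narayan, ``Typicality of a good rate-distortion code,'' \emph{Probl. Inf. Transm.}, vol. 32, 1996.
\bibitem{weissman} T. Weissman and E. Ordentlich, ``The empirical distribution of rate-constrained source codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
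\bibitem{schieler} C. Schieler and P. Cuff, ``A connection between good rate-distortion codes and backward DMCs,'' arXiv:1307.7770, 2013.
\bibitem{korada} S. B. Korada and R. Urbanke, ``Polar codes are optimal for lossy source coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{honda} J. Honda and H. Yamamoto, ``Polar coding without alphabet extension for asymmetric models,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{sahebi} A. G. Sahebi and S. S. Pradhan, ``Polar codes for some multi-terminal communications problems,'' arXiv:1401.7006, 2014.
\bibitem{montanari} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol. 19, 2008.
\bibitem{raghavendra} P. Raghavendra and N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. ACM-SIAM SODA}, 2012.
\bibitem{ashikhmin} A. Ashikhmin, G. Kramer, and S. ten Brink, ``Extrinsic information transfer functions: Model and erasure channel properties,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, 2004.
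\bibitem{peleg} M. Peleg, A. Sanderovich, and S. Shamai, ``On extrinsic information of good binary codes operating over Gaussian channels,'' \emph{Eur. Trans. Telecommun.}, vol. 18, 2007.
\bibitem{viswanatha} K. Viswanatha, E. Akyol, and K. Rose, ``The lossy common information of correlated sources,'' arXiv:1403.8093, 2014.
\bibitem{slepian} D. Slepian and J. K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, 1973.
\bibitem{zhang_berger87} Z. Zhang and T. Berger, ``New results in binary multiple descriptions,'' \emph{IEEE Trans. Inf. Theory}, vol. 33, 1987.
\bibitem{li_elgamal} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{zhang_berger95} Z. Zhang and T. Berger, ``Multiple description source coding with no excess marginal rate,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, 1995.
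\bibitem{chen_berger} J. Chen and T. Berger, ``Robust distributed source coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\end{thebibliography}
\end{document}
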